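# Routes Minimizing Waiting at Traffic Lights: Undecidability with Quadratic Irrational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Orlin, Pallottino and Scutellà studied routes through periodic traffic lights under the assumption that travel times are integers, and proved that minimizing the time spent at red lights is NP-hard. We ask whether the integrality assumption can be dropped. The *nonstop route problem* is to decide whether some walk from a source to a destination meets only green lights. In this paper: (i) we show that this problem is undecidable when every travel time is 0, 1 or $\sqrt2$, and every light has cycle time 1 or $\sqrt2$ and is green for half of its cycle; (ii) we show that the same holds with 1 and $\sqrt2$ replaced by any two positive numbers whose ratio is a quadratic irrational, and for every departure time; and (iii) we show that, for constant travel times and data in a real quadratic field, the problem is decidable if either the cycle times or the travel times are commensurable.

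## 1. Introduction

Let $G=(N,A)$ be a directed road network with $n$ nodes, a source $s$ and a destination $s'$. Each arc has a constant nonnegative travel time, and each directed cycle has positive travel time. A turn from one arc into another may be controlled by a traffic light. A light with *cycle time* $P$, green duration $g$ and offset $h$ is green at time $t$ if $(t+h)\bmod P$ lies in $[0,g)$, and is red otherwise. A driver who meets a red light waits until it turns green, and never waits for any other reason. Routes are walks, so they may repeat nodes and arcs. We call a walk *nonstop*, for a given departure time, if it meets only green lights.

This model is due to Ahuja, Orlin, Pallottino and Scutellà [1, 2]. In [2] they charge $\alpha$ per unit of driving time and $\beta$ per unit of waiting time, and they assume integer travel times. They find fastest routes in $O(n\log n)$ time in networks of bounded degree, and cheapest routes in pseudopolynomial time when $\alpha,\beta>0$. For $\alpha=0$, their Theorem 6 proves NP-hardness, using many lights with distinct prime cycle times. Related hardness results for road closures, waiting constraints and periodic graphs appear in Kleff et al. [13], Casteigts et al. [6] and Arrighi et al. [3].

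Irrational travel times arise as soon as a street grid has a diagonal. They do no harm to Dijkstra's algorithm. If $\alpha>0$, cheapest routes also remain computable for algebraic data, because only finitely many walks are cheaper than a given path. If $\alpha=0$, integer data allow a finite search modulo the least common multiple of the cycle times, but other data give no evident bound. We study this remaining case through two problems.

**Minimum Excess Time Route Problem:** Find a walk from $s$ to $s'$ whose total waiting time is least.

**Nonstop Route Problem:** Decide whether there is a nonstop walk from $s$ to $s'$.

The closest undecidability results that we know concern more powerful models. Miller [15] and Puri [17] proved that reachability is undecidable for timed automata with irrational constants. Henzinger and Raskin [11] and Doyen [8] showed that several undecidability results for timed, hybrid and parametric systems survive without exact timing. Those systems can reset their clocks, whereas a driver has no influence on the lights. Casteigts et al. [5] showed that walks without waiting can recognize every computable language when the schedules of the arcs are arbitrary computable functions. On the other side, Semënov [18] proved that a finite automaton reading an effectively almost periodic sequence can be analyzed algorithmically. Berthé et al. [4] and Hieronymi et al. [12] give broad decidability results for codings of irrational rotations.

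We call a set of numbers *commensurable* if they are all integer multiples of one positive number. Our contributions are as follows.

1. Fix $P_1,P_2>0$ whose ratio is a quadratic irrational. We show that the nonstop route problem is undecidable in networks of degree at most three with travel times in $\{0,P_1,P_2\}$ and cycle times in $\{P_1,P_2\}$. Hence no algorithm solves the minimum excess time route problem in these networks.
2. We show that this does not depend on exact timing. In our networks, either every departure time admits a walk that passes all lights strictly inside their green phases, or no departure time admits a nonstop walk. It follows that the least number of stops cannot be approximated within any additive constant.
3. For data in a fixed real quadratic field and a fixed finite set of permitted cycle times, we show that the nonstop route problem is decidable if and only if that set is commensurable.
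4. We exhibit a Sturmian word on which acceptance is undecidable for nondeterministic finite automata with two one-way heads.

The obstacle to simulating a computation is that the driver's only unbounded memory is the current time. It cannot be turned back, and no light can certify that a phase is exactly zero. We therefore store an integer $K$ as the order of magnitude $\theta^K$ of a very small phase. The main step is a finite procedure that turns a phase of order $\theta^{ak}$ at one family of lights into a phase of order $\theta^{bk}$ at the other.

## 2. Road Networks as Machines with Two Dials

Throughout Sections 2 to 5, $\rho=P_2/P_1$ is a fixed quadratic irrational. Write $\rho=r_1+r_1'\sqrt D$ and $1/\rho=r_2+r_2'\sqrt D$, where $D$ is a positive nonsquare integer and the coefficients are rational. Choose a positive integer $q$ such that $q/r_i'$ and $qr_i/r_i'$ are integers for $i=1,2$. Since Pell's equation is solvable, we may replace $q$ by a multiple so that $\Delta=q^2D$ equals $p^2-1$ for an integer $p\ge2$. The nonzero integers $c_i=q/r_i'$ then satisfy

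$$c_1\rho\equiv c_2/\rho\equiv\sqrt\Delta \pmod 1. \tag{1}$$

Let $R=\mathbb Z[\sqrt\Delta]$. For $\gamma=u-v\sqrt\Delta\in R$, we write $v(\gamma)=v$ and $\bar\gamma=u+v\sqrt\Delta$. The integer $\gamma\bar\gamma$ is the *norm* of $\gamma$.

A *dial* holds a real number modulo 1. It is *positive* if it lies in $(0,\frac12)$ and *negative* if it lies in $(-\frac12,0)$. When a dial is known to lie in $(-\frac14,\frac14)$, we treat it as a real number.

A *dial machine* has two dials $x,y$ and finitely many states, including an initial state and an accepting state. It may be nondeterministic. Its transitions are of two kinds.

- A *test* names a dial and a sign, and can be taken only if that dial has that sign.
- An *addition* adds constants $\gamma,\gamma'\in R$ to $x,y$, where $v(\gamma)$ and $v(\gamma')$ are nonnegative and not both zero.

We require that every cycle of transitions contain an addition. We will describe machines as programs whose other variables have finite ranges.

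**Lemma 1.** *From a dial machine one can construct a road network of degree at most three, with travel times in $\{0,P_1,P_2\}$, in which each light has cycle time $P_1$ or $P_2$ and is green during the first half or the second half of its cycle, such that:*

*(a) if the machine has an accepting run from all initial dial values, then every departure time admits a nonstop walk from $s$ to $s'$ that meets no light at an instant when it changes;*

*(b) if some departure time admits a nonstop walk from $s$ to $s'$, then the machine has an accepting run from some initial dial values.*

**Proof.** Define the dials at time $t$ by

$$x\equiv-\operatorname{sgn}(c_1)\,t/P_1,\qquad y\equiv-\operatorname{sgn}(c_2)\,t/P_2 \pmod 1.$$

By (1), driving for time $|c_1|P_2$ adds $-\sqrt\Delta$ to $x$ and leaves $y$ unchanged. Driving for time $|c_2|P_1$ does the same with the dials exchanged.

Create a node for each state. Represent an addition by a path with $v(\gamma)|c_1|$ arcs of time $P_2$ and $v(\gamma')|c_2|$ arcs of time $P_1$. A test succeeds exactly in the interior of one half of the relevant cycle. Represent it by two arcs of time 0, with a light between them that is green during that half. Attach $s$ and $s'$ to the initial and accepting states by arcs of time 0. Finally, replace each state node by a binary in-tree followed by a binary out-tree, using arcs of time 0.

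Part (a) is now immediate. For (b), recall that green phases are open on the right. A nonstop walk therefore remains nonstop if its departure is delayed slightly, and it then meets every light in the interior of a green phase. Such a walk describes an accepting run. ♦

## 3. A Procedure That Rescales an Exponent

### Working with Powers of a Unit

Let

$$\lambda=p+\sqrt\Delta,\qquad \theta=1/\lambda=p-\sqrt\Delta,\qquad \sigma=\lambda-\theta=2\sqrt\Delta .$$

Then $\theta<0.27$ and $1<\sigma<\lambda$. Since $(p,1)$ is the fundamental solution of Pell's equation for $\Delta$, the positive elements of $R$ of norm 1 are the integer powers of $\theta$.

Write $\theta^j=T_j-U_j\sqrt\Delta$. The integers $T_j$ and $U_j=(\lambda^j-\theta^j)/\sigma$ increase strictly with $j\ge0$. From $U_1=1$ and $U_{j+1}=2pU_j-U_{j-1}$, we see that $U_j$ is odd when $j$ is odd.

For a positive odd integer $a$ and for $k\ge2$, define

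$$\delta_k=\begin{cases}\theta^{ak}&k\text{ even},\\-\sigma\theta^{ak}&k\text{ odd},\end{cases}\qquad \nu_k=\begin{cases}\sigma^2U_a&k\text{ even},\\U_a&k\text{ odd}.\end{cases} \tag{2}$$

The $\nu_k$ are positive integers. The $\delta_k$ alternate in sign, decrease in absolute value, and have positive conjugates. Moreover, $v(\delta_k)$ equals $U_{ak}$ for even $k$ and $2T_{ak}$ for odd $k$. The identity $\lambda^a-\theta^a=\sigma U_a$ gives

$$\delta_{k+1}=\delta_{k-1}+\nu_k\delta_k\qquad(k\ge3). \tag{3}$$

A *step of order $a$* on the dial $x$ first tests its sign. If $x$ is negative, the step adds $\delta_2$ and is recorded by the letter $\uparrow$. If $x$ is positive, it adds $\delta_3$ and is recorded by $\downarrow$. A dial that starts in $(\delta_3,\delta_2)$ stays there. Define words by

$$X_2=\ \uparrow,\qquad X_3=\ \downarrow,\qquad X_{k+1}=X_{k-1}X_k^{\nu_k}\quad(k\ge3). \tag{4}$$

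By (3), the steps of $X_k$ add $\delta_k$ in total. These words give the classical continued fraction description of a rotation (see Lothaire [14]). We decompose their prefixes in the manner of Dumont and Thomas [9].

Expand $X_k$ by (4) into an ordered tree, whose nodes we call *blocks*. A *cut* of $X_k$ is a nonempty proper prefix. Each cut $w$ ends between two consecutive children of exactly one block. If that block is $X_{\ell+2}$, we say that $w$ has *level* $\ell$. Then $2\le\ell\le k-2$ and

$$w=w'X_\ell X_{\ell+1}^{\,j},\qquad 0\le j<\nu_{\ell+1}, \tag{5}$$

where $w'$ is the prefix preceding the block.

**Property 1.** *In (5), either $w'$ is empty or it is a cut whose level $\ell'$ exceeds $\ell$ by an odd number.*

**Proof.** Starting at the block $X_{\ell+2}$, move to the parent as long as the current block is a first child. Each move raises the subscript by 2. If we reach the root, then $w'$ is empty. Otherwise we reach a block $X_{\ell+2+2i}$ that is a later child of a block $X_{\ell+3+2i}$, and $w'$ has level $\ell+1+2i$. ♦

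Let $J_k$ denote the open interval with endpoints 0 and $\delta_k$.

**Lemma 2.** *If $x\in J_k$ with $k\ge2$, then the next steps of order $a$ spell $X_{k+1}$. At each cut of level $\ell$ of this word, the dial lies in $J_\ell$.*

**Proof.** We use induction on $k$. The case $k=2$ is the definition of a step. Let $k\ge3$. The first steps spell $X_{k-1}$: this holds by definition if $k=3$, and because $J_k\subset J_{k-2}$ if $k\ge4$. For $0\le j<\nu_k$, equation (3) shows that $x+\delta_{k-1}+j\delta_k$ lies strictly between $\delta_{k-1}$ and $\delta_{k+1}$, and hence in $J_{k-1}$. Thus $\nu_k$ copies of $X_k$ follow, and the claim holds at the cuts of level $k-1$. The other cuts lie inside the children and are covered by the induction hypothesis. ♦

### Working with a Transducer

Now fix odd integers $a>b\ge3$. We keep $\delta_k$, $\nu_k$ and $X_k$ for order $a$, and write $\varepsilon_k$ and $\mu_k$ for the two quantities in (2) with $b$ in place of $a$. Thus

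$$\varepsilon_{k+1}=\varepsilon_{k-1}+\mu_k\varepsilon_k. \tag{6}$$

We will construct a finite transducer whose outputs on $X_k$ sum to $\pm\varepsilon_k$. Its design comes from Thurston's construction of surface maps from two families of curves [19]: the states are the squares of a surface with two horizontal and two vertical cylinders. Using a smaller eigenvalue of such a map to obtain a map to a torus is also an old idea; see Fathi [10]. Our proofs need no facts about surfaces.

Let $(\tau_i)_{i\in\mathbb Z}$ be the sequence of period $U_a$ in which $\tau_1,\dots,\tau_{U_a}$ consists of $(U_a-U_b)/2$ pairs $+1,-1$, followed by $U_b$ terms $+1$. Put $S(i,j)=\tau_i+\dots+\tau_{i+j-1}$, with $S(i,0)=0$. For all $i$ and $k$,

$$S(i,\nu_k)=\mu_k, \tag{7a}$$
$$-1\le S(i,j)\le\mu_k+1\quad\text{for }0\le j\le\nu_k, \tag{7b}$$
$$0\le S(1,j)\le\mu_k-1\quad\text{for }0\le j<\nu_k. \tag{7c}$$

Indeed, a period sums to $U_b$, which gives (7a). No two consecutive terms are negative, which gives the lower bound in (7b). The upper bound follows by applying the lower bound to the remaining $\nu_k-j$ terms. Finally, (7c) holds because every proper prefix of $\tau_1,\dots,\tau_{U_a}$ has its sum in $[0,U_b-1]$.

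A state of the transducer is a triple $(i,h_0,h_1)$, where $i$ is a residue modulo $U_a$ and $h_0,h_1\in\{+1,-1\}$ satisfy $h_0h_1=\tau_i$. Subscripts of $h$ are read modulo 2. The initial state is $(2,+1,-1)$. On the letter $X_k$, for $k=2,3$, the transducer acts as follows:

$$i\leftarrow i-1;\qquad h_k\leftarrow\tau_ih_{k+1};\qquad\text{output }\varepsilon_kh_k. \tag{8}$$

**Lemma 3.** *For every $k\ge2$ and every state, rule (8) gives the change of state and the total output caused by the word $X_k$.*

**Proof.** Assume this for $k-1$ and $k$, and consider $X_{k+1}=X_{k-1}X_k^{\nu_k}$. Since $k-1$ and $k+1$ have the same parity, $X_{k-1}$ makes the required change of state and outputs $\varepsilon_{k-1}h_{k+1}$. The copies of $X_k$ leave $h_{k+1}$ unchanged and move $i$ through a whole number of periods, so together they restore the state. By (7a), they output $\mu_k\varepsilon_kh_{k+1}$. By (6), the total is $\varepsilon_{k+1}h_{k+1}$. ♦

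Let $\operatorname{out}(w)$ be the total output on $w$ from the initial state. For even $k$, Lemma 3 shows that $X_{k+1}$ leads to the state $(1,+1,+1)$ with the negative output $\varepsilon_{k+1}$. The next lemma shows that the output is positive whenever this state occurs at a cut of even level. This will allow a machine to recognize the end of the word without knowing $k$.

**Lemma 4.** *Let $w$ be a cut of level $\ell$ of one of the words (4). Then $|\operatorname{out}(w)|\le\frac32|\varepsilon_\ell|$. If $\ell$ is even and $w$ leads to the state $(1,+1,+1)$, then $\operatorname{out}(w)\ge\frac12\varepsilon_{\ell+2}$.*

**Proof.** Put $z_\ell=-\varepsilon_{\ell+1}/\varepsilon_\ell$. This number depends only on the parity of $\ell$, and $0<z_\ell\le\sigma\theta^b<\frac13$. By (6),

$$1-z_\ell\mu_{\ell+1}=z_\ell z_{\ell+1}. \tag{9}$$

Let $(i,h_0,h_1)$ be the state after $w$, and define $\Phi(w)=\operatorname{out}(w)/(\varepsilon_\ell h_\ell)$. Factor $w$ as in (5) and apply Lemma 3. The factor $X_\ell$ outputs $\varepsilon_\ell h_\ell$. The $j$ copies of $X_{\ell+1}$ output $\varepsilon_{\ell+1}h_\ell S(i,j)$. After $w'$, the index is $i+j+1$ and the sign with subscript $\ell+1$ equals $\tau_{i+j}h_\ell$. Using Property 1, we obtain

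$$\Phi(w)=1-z_\ell C,\qquad C=S(i,j)+\tau_{i+j}\Phi', \tag{10}$$

where $\Phi'=0$ if $w'$ is empty, and $\Phi'=\Phi(w')\,\varepsilon_{\ell'}/\varepsilon_{\ell+1}$ otherwise. The ratio $\varepsilon_{\ell'}/\varepsilon_{\ell+1}$ lies in $(0,1]$.

We first show, by induction on the length of $w$, that $-\frac12\le\Phi(w)\le\frac32$. By the induction hypothesis, $\Phi'$ lies in this range. Hence $C$ is within $\frac12$ of the interval between $S(i,j)$ and $S(i,j+1)$. By (7b), $-\frac32\le C\le\mu_{\ell+1}+\frac32$. Now (9) and (10) give $-\frac32z_\ell\le\Phi(w)\le1+\frac32z_\ell$. This completes the induction and proves the first assertion.

Suppose from now on that $i=1$. By (7a) and (7c), $C\ge-\frac12$. Therefore every cut of level $\ell$ that leads to index 1 satisfies

$$\Phi(w)\le1+\tfrac12z_\ell. \tag{11}$$

We claim that $C\le\mu_{\ell+1}+\frac12z_{\ell+1}$. If $j\le\nu_{\ell+1}-2$, then (7c) gives $C\le\mu_{\ell+1}-\frac12$. If $j=\nu_{\ell+1}-1$, then $\tau_{1+j}=1$ and $S(1,j)=\mu_{\ell+1}-1$. In this case $w'$ also leads to index 1, so it is nonempty. Applying (11) to $w'$ gives $\Phi'\le1+\frac12z_{\ell+1}$, and the claim follows.

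By (9) and (10), we conclude that $\Phi(w)\ge\frac12z_\ell z_{\ell+1}$. For even $\ell$ and $h_0=1$, this is the second assertion. ♦

### The Rescaling Procedure

We say that the ordered pair of dials $(x,y)$ *represents* an integer $K\ge2$ if

$$\theta^{K+8}<x<\theta^K\quad\text{and}\quad|y|<\theta^K. \tag{12}$$

The procedure *Rescale*$(a,b)$ on $(x,y)$ puts the transducer in its initial state and repeats the following.

**Step 1.** Make a step of order $a$ on $x$, and let $\delta$ be the number added. Give the letter of this step to the transducer, and let $\varepsilon$ be its output. Add $\delta-\varepsilon$ to $y$.

**Step 2.** If the transducer is in state $(1,+1,+1)$, test $x$. If $x$ is positive, test $y$. If $y$ is also positive, terminate.

The additions are permitted, because $v(\delta-\varepsilon)$ is $U_{2a}\pm U_{2b}$ or $2T_{3a}\pm2T_{3b}$, and these numbers are positive.

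**Lemma 5.** *Let $a\ge17$ be odd, let $b\in\{3,5,7\}$, and let $k\ge2$ be even. Suppose that $(x,y)$ represents $ak$. Then Rescale$(a,b)$ terminates, the total added to $x$ is $-\sigma\theta^{a(k+1)}$, and afterwards $(y,x)$ represents $bk$.*

**Proof.** Let $x_0,y_0$ be the initial values. Since $x_0\in J_k$, the steps follow $X_{k+1}$ by Lemma 2. After a prefix $w$ of this word,

$$y=y_0+(x-x_0)-\operatorname{out}(w). \tag{13}$$

Consider a cut $w$ of level $\ell$. Here $x\in J_\ell$, and Lemma 4 gives $|y|<3\theta^{2a}+\frac32\theta^{2b}<\frac14$. The dial $y$ is tested only if the state is $(1,+1,+1)$ and $x$ is positive, and the latter means that $\ell$ is even. In that case (13) and Lemma 4 give

$$y<\theta^{ak}+\theta^{a\ell}-\tfrac12\theta^{b(\ell+2)}\le2\theta^{a\ell}-\tfrac12\theta^{b(\ell+2)}<0,$$

because $a\ell-b(\ell+2)\ge10\ell-14\ge6$. So the procedure continues past every cut.

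At the end of $X_{k+1}$, the state is $(1,+1,+1)$, and

$$x=x_0-\sigma\theta^{ak+a},\qquad y=\sigma\theta^{bk+b}+\bigl(y_0-\sigma\theta^{ak+a}\bigr).$$

Since $\sigma\theta^{ak+a}<\theta^{ak+16}<x_0$, we have $0<x<\theta^{ak}<\theta^{bk}$. The first term of $y$ lies between $\theta^{bk+7}$ and $\theta^{bk+2}$. The second has absolute value less than $2\theta^{ak}\le2\theta^{bk+20}$. Hence $\theta^{bk+8}<y<\theta^{bk}$. Both dials are positive, so the procedure terminates here, and $(y,x)$ represents $bk$. ♦

## 4. A Procedure That Sets the Dials

Lemma 5 requires dials that already represent an integer. We now reach such a position from arbitrary initial values. The machine must also learn a residue of the represented integer, and we address this first.

Let $M=2\cdot255^2$. Fix an integer $Q>\lambda^5+1$ that is a multiple of the norm of $\sigma(\theta^M-1)$. The ring $R/QR$ is finite, so a machine can keep a running total of its additions modulo $Q$.

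**Property 2.** *The residue of $\theta^j$ modulo $Q$ determines $j$ modulo $M$. So does the residue of $\sigma\theta^j$.*

**Proof.** It suffices to prove the second statement. Suppose that $\sigma\theta^j\equiv\sigma\theta^{j'}\pmod Q$. Then $\theta^M-1$ divides $\theta^j-\theta^{j'}$ in $R$. Since $\theta$ is a unit, $\theta^M-1$ divides $\theta^r-1$, where $r=(j-j')\bmod M$. The norm of $\theta^r-1$ has absolute value $2T_r-2<2T_M-2$. It must therefore be zero, and so $r=0$. ♦

Call an integer *admissible* if it is even and divisible by neither 3 nor 5. This depends only on its residue modulo $M$. The procedure *Initialize* is as follows. A run that fails a requirement has no continuation.

**Step 1.** Add $\theta$ to $x$ one or more times, and add $\theta$ to $y$ one or more times. The numbers of repetitions are chosen nondeterministically.

**Step 2.** Require $x$ to be negative, add $\theta^3$ to it, and require it to be positive. Require $y$ to be positive, add $-\sigma\theta^4$ to it, and require it to be negative.

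**Step 3.** Make a step of order 1 on $x$, and add the same number to $y$. Repeat until $x$ is positive and $y$ is negative. Let $\gamma$ be the sum of these steps.

**Step 4.** Require that $\gamma\equiv\theta^{K+4}\pmod Q$ for some admissible $K$, and record $K$ modulo $M$.

**Lemma 6.** *(a) Every completed run of Initialize ends with $(x,y)$ representing an admissible integer $K\ge2$ that has the recorded residue.*

*(b) For all initial dial values and every admissible $K\ge2$, some run ends with $(x,y)$ representing $K$ and with the residue of $K$ recorded.*

**Proof.** In this proof, $\delta_k$, $X_k$ and $J_k$ refer to order 1.

(a) After Step 2, we have $0<x<\theta^3$ and $-\sigma\theta^4<y<0$. Thus $d=x-y$ satisfies $0<x<d<2\theta^3<\theta^2$. During Step 3, the difference $d$ is constant and both dials stay in $(-2\theta^2,\theta^2)$. So Step 3 ends at the first return of $x$ to $(0,d)$.

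Let $k\ge2$ be the even integer with $\theta^{k+2}<d\le\theta^k$, so that $x$ starts in $J_k$. We follow the run by Lemma 2 for as long as it lasts. Since $\delta_k+2\delta_{k+1}<0$, at most two copies of $X_{k+1}$ bring $x$ into $J_{k+1}$. Since $\delta_{k+1}+(\sigma^2+1)\delta_{k+2}>0$, at most $\sigma^2+1$ copies of $X_{k+2}$ then bring it into $J_{k+2}\subset(0,d)$. The value $x=0$ does not occur in a completed run, as it passes neither test.

Every step has a positive conjugate. Therefore

$$0<\bar\gamma\le2\sigma\lambda^{k+1}+(\sigma^2+1)\lambda^{k+2}<\lambda^{k+5},\qquad|\gamma|<d\le\theta^k. \tag{14}$$

The norm of $\gamma$ thus has absolute value less than $\lambda^5$. By Step 4 it is congruent to 1 modulo $Q$, so it equals 1. Since $\bar\gamma>0$, we get $\gamma=\theta^j$ for an integer $j$, and (14) gives $k<j\le k+4$.

Put $K=j-4$. By Property 2, $K$ has the recorded residue and is admissible. As $K\ge-1$, it follows that $K\ge2$. At the end of the run, $\theta^{K+4}<x<d\le\theta^K$ and $|y|<d$. Hence $(x,y)$ represents $K$.

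(b) Let $j=K+4$, and let $L$ be the length of $X_j$. Let $E$ be the finite set of sums of at most $L$ terms from $\{\delta_2,\delta_3\}$. For a small $\eta>0$, consider the pairs $(x,y)$ such that

$$0<x<\eta,\qquad\theta^j+\eta<x-y<\theta^j+2\eta,\qquad -x\notin E,\quad -y\notin E.$$

They form a nonempty open set. For each of them, the values $x-\theta^3$ and $y+\sigma\theta^4$ pass Step 2 and are turned into $(x,y)$. Since $\theta$ is irrational, Step 1 can reach any nonempty open set of dial values. So some run begins Step 3 with such a pair, and no dial equals zero during the next $L$ steps.

Ignore the termination rule for a moment. Any two sums of $L$ steps differ by an integer multiple of $\delta_2-\delta_3$, which is the length of the interval $(\delta_3,\delta_2)$ in which $x$ stays. The number $\theta^j=\delta_j$ is such a sum, and $x+\theta^j$ lies in this interval. Hence the first $L$ steps add exactly $\theta^j$, and they bring $x$ into $(0,d)$.

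Each earlier nonempty partial sum $\gamma'$ has $0<\bar\gamma'<\lambda^j$ and a nonzero integer norm, so $|\gamma'|>\theta^j$. Since $E$ is finite, we can choose $\eta$ so small that this forces $|\gamma'|>d$. There is then no earlier return to $(0,d)$. Thus $\gamma=\theta^{K+4}$, and the proof of (a) shows that the final dials represent $K$. ♦

## 5. Undecidability of the Nonstop Route Problem

Our transformation starts from the following problem, which is undecidable (Minsky [16]).

**Two-Counter Halting Problem.** A program has two counters, initially zero. Each instruction is of one of three kinds: it increases a counter and jumps; it branches on whether a counter is zero, decreasing the counter if it is not; or it halts. Does the program halt?

**Theorem 1.** *Let $P_1,P_2>0$ have a quadratic irrational ratio. From a two-counter program one can construct a road network of degree at most three, with travel times in $\{0,P_1,P_2\}$, in which each light has cycle time $P_1$ or $P_2$ and is green during the first half or the second half of its cycle, such that:*

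*(a) if the program halts, then every departure time admits a nonstop walk from $s$ to $s'$ that meets no light at an instant when it changes;*

*(b) if the program does not halt, then no departure time admits a nonstop walk from $s$ to $s'$.*

*In particular, the nonstop route problem is undecidable for these networks.*

**Proof.** We construct a dial machine and apply Lemma 1. Following Minsky [16] and Conway [7], we store the counters as the exponents of 3 and 5 in one integer $K$. Since Lemma 5 can only decrease $K$, each instruction will consume a factor 17 from a supply guessed at the start. The exponent of 7 has no meaning.

Between instructions, the machine maintains the following invariant. The dials, in an order known to the machine, represent an even integer $K\ge2$. The exponents of 3 and 5 in $K$ are the current counter values. The state contains the current instruction and the residue of $K$ modulo $255=3\cdot5\cdot17$.

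The machine first runs Initialize. By Lemma 6(a), this establishes the invariant with both counters zero. At a halting instruction, the machine accepts. At any other instruction, it requires that 17 divide $K$, reads from the stored residue which counters are zero, and runs Rescale$(a,b)$ as follows.

| Action of the instruction | $a$ | $b$ |
|---|---|---|
| increase the first counter | 17 | 3 |
| increase the second counter | 17 | 5 |
| decrease the first counter | 51 | 7 |
| decrease the second counter | 85 | 7 |
| find a counter equal to zero | 17 | 7 |

In each case $k=K/a$ is a positive even integer. By Lemma 5, the dials in the opposite order now represent $bk$, whose exponents of 3 and 5 are the new counter values.

During the procedure, the machine keeps the total added to the first dial modulo $Q$. This total is $-\sigma\theta^{a(k+1)}$, so by Property 2 it determines $a(k+1)$ modulo $M$. Since $255a$ divides $M$, it determines $k$, and hence $bk$, modulo 255. The invariant is restored. Every loop of this machine contains an addition.

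It follows that an accepting run, from any initial dial values, simulates a halting computation. Lemma 1(b) then proves (b). Conversely, suppose that the program halts after $T$ instructions. By Lemma 6(b), from any initial values the machine can start with $K=2\cdot17^T$. It then simulates all $T$ instructions and accepts. Lemma 1(a) proves (a). ♦

The theorem and its proof have several consequences.

**Observation 1:** *For these networks, no algorithm always terminates and returns a walk of least waiting time whenever one exists. Also, no computable function of $n$ bounds the number of arcs in a shortest nonstop walk.* For departure time 0, a given walk can be checked by exact arithmetic in $\mathbb Q(\sqrt D)$. Either the algorithm or the bound would therefore decide the halting problem.

**Observation 2:** *For departure time 0, the result does not depend on the color assigned to a light at the instant when it changes.* After Step 1 of Initialize, both dials of a driver who has not waited are irrational. Such a driver never meets a light at one of these instants.

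**Observation 3:** *For every $L\ge1$, it is undecidable whether there is a walk with no stop or every walk has at least $L$ stops, even if one of the two is promised.* Join $L$ copies of the network in series. Theorem 1 applies to each copy, whatever the time of entry.

**Observation 4:** *Let $\theta=2-\sqrt3$, and consider the Sturmian word whose letter at position $i\ge1$ is 1 if $i\theta\bmod1\in(0,\theta]$ and is 0 otherwise. It is undecidable whether a nondeterministic finite automaton with two one-way heads on this word can reach an accepting state.* Take $p=2$, and let a head at position $i$ stand for the dial value $i\theta$. Adding $\gamma$ moves the head $v(\gamma)$ places to the right. Read the letters 1 and 0 as positive and negative. Step 2 of Initialize has the same effect as before. All later tests concern values in $(-\frac14,\frac14)$, where the letter gives the true sign.

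The number of lights in Theorem 1 grows with the program. Also, part (b) gives no positive lower bound on the total waiting time, so we make no claim about approximating that time within an additive error.

## 6. Nonstop Routes in Networks with Commensurable Data

Theorem 1 uses incommensurable cycle times and incommensurable travel times. We now show that, within a quadratic field, both are needed.

An infinite word $Y$ over a finite alphabet is *effectively almost periodic* if its letters are computable and the following holds. For each finite word $u$, one can compute an integer $B$ such that $u$ either has no occurrence after position $B$ or occurs in every factor of length $B$. Semënov's theorem [18] states that, given these two algorithms, one can decide any monadic second-order sentence about $(\mathbb N,<,Y)$. See [4, Theorem 3.1] for the equivalent statement about automata.

**Theorem 2.** *Suppose that the travel times, cycle times, green durations, offsets and departure time all lie in a real quadratic field $F=\mathbb Q(\sqrt D)$. If the travel times are commensurable, or the cycle times are commensurable, then the nonstop route problem is decidable.*

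**Proof.** Let $t_0$ be the departure time. If the travel times are integer multiples of $\omega\in F$, then a nonstop driver meets lights only at times $t_0+i\omega$, with $i$ an integer.

If the cycle times have a common multiple $P\in F$, choose an integer $q\ge1$ such that every travel time is an integer combination of $P/q$ and $\omega=P\sqrt D/q$. Modulo $P$, a nonstop driver then meets lights only at times $t_0+cP/q+i\omega$, where $0\le c<q$ and $i\in\mathbb Z$. We include the first case in this notation by allowing only $c=0$.

A nonstop walk corresponds to a walk in a graph whose vertices are triples consisting of an arc, a value $c$ and an integer $i$. A move changes $c$ and $i$ by amounts determined by the next arc. It is allowed according to the colors of the lights at $(c,i)$.

For $i\ge0$, let the letter $Y(i)$ list the colors of all lights at $(c,i)$ and $(c,-i)$, for all $c$. A set of vertices can be coded by finitely many subsets of $\mathbb N$. The destination is reachable exactly if every set that contains the starting vertices and is closed under the moves contains a vertex at the destination. This is a monadic second-order sentence about $Y$.

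It remains to show that $Y$ is effectively almost periodic. For each cycle time $P'$, write $\omega/P'=r+r'\sqrt D$ with rational $r,r'$. Let $m$ be a common denominator of all these rationals, and put $\zeta=\sqrt D/m$. Each number $i\omega/P'$ is then, modulo 1, a constant depending on $i\bmod m$ plus a fixed integer multiple of $i\zeta$.

Fix a finite word $u$. Within each residue class of $i$ modulo $m$, the word $u$ occurs at position $i$ exactly when $i\zeta\bmod1$ lies in a certain finite union of points and intervals. These unions are computable and have endpoints in $F$.

Suppose that one of the unions contains an interval of positive length. Compute $L$ such that the first $L$ multiples of $m\zeta$ divide the circle into gaps shorter than this interval. Among any $L$ consecutive members of that residue class, one is an occurrence of $u$. Otherwise, all the unions are finite sets. Since $\zeta$ is irrational, each of their points is attained by at most one $i$, which can be found by comparing coefficients of $\sqrt D$. In both cases we can compute the required bound $B$. ♦

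Two incommensurable elements of a real quadratic field have a quadratic irrational ratio. Theorems 1 and 2 therefore give the following classification.

**Theorem 3.** *Fix a real quadratic field $F$ and a finite set of permitted cycle times in $F$. For networks with constant travel times and all data in $F$, the nonstop route problem is decidable if and only if the permitted cycle times are commensurable.*

We leave open the case of two cycle times whose ratio is irrational but not quadratic, and the case of a common cycle time with travel times in a field of higher degree.
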